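\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\var}{\operatorname{Var}}

\title{\bf Curvature Returns the Mean-Field Optimal Transport Feedback Particle Filter on the Torus to the Monte-Carlo Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
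\maketitle

\begin{abstract}
The optimal transport feedback particle filter (FPF) moves its particles by composing optimal maps between successive posteriors.
It injects no noise, so a well arranged initial ensemble might be expected to outperform independent sampling at all times.
This expectation is examined here for smooth models with additive noise on the $d$-dimensional torus, with $N$ particles driven by the exact (mean-field) control law.
It is correct for $d=1$.
For $d\ge2$ it fails whenever the curvature of optimal transport satisfies a rank and controllability condition.
Every ensemble with a joint density then becomes asymptotically independent given the observations, and its mean-square error converges to exactly the Monte-Carlo value.
The condition holds for generic models with at least $2d+2$ sensors.
For a Brownian signal with Fourier sensors, it holds at every signal-to-noise ratio unless a scalar problem splits off.
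In contrast, composing Knothe--Rosenblatt maps keeps the variance of a suitably stratified ensemble at $O(N^{-1-2/d})$, uniformly in time.
\end{abstract}

\section{Introduction}

The feedback particle filter (FPF) represents the posterior distribution of a hidden Markov process by equally weighted particles under feedback control~\cite{ymm}.
Many control laws reproduce the posterior.
Taghvaei and Mehta~\cite{tm16} selected one by a time stepping procedure: move the particles by the optimal transport map from each posterior to the next, and let the time step tend to zero.
The resulting filter draws no random numbers after time zero, and they showed in a linear Gaussian example that this reduces the simulation variance.

Such a filter suggests a further saving.
One may arrange the initial particles carefully, for example by stratified sampling, and hope that the filter carries the arrangement along.
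In the linear Gaussian case it does.
The question of this paper is whether it does so in general: \emph{does the optimal transport FPF remember how its ensemble was arranged?}

The answer depends on curvature.
The posterior is a continuous function of the observation path.
The particles also respond to the L\'evy area of that path, because optimal maps composed around a loop of distributions need not give the identity.
The area stirs the particles without changing their distribution, and so it can act like the noise that the procedure was designed to remove.

The results concern smooth models with additive noise on the torus $\T^d$, and $N$ particles driven by the exact control law.
The main result is Theorem~\ref{thm:main}.
Under a condition on the curvature, called (C), any ensemble with a joint density becomes, as $t\to\infty$, an independent sample from the posterior.
Its mean-square error converges to the Monte-Carlo value, with the same constant.
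No smallness assumption is made on the model.
For $d\ge2$, condition (C) is shown to be generic when there are at least $2d+2$ sensors, and it is characterized completely for a Brownian signal with Fourier sensors.
The loss comes from the choice of optimal maps: with Knothe--Rosenblatt maps, the same procedure keeps the variance of a stratified ensemble at $O(N^{-1-2/d})$ for all time.

Three lines of earlier work bear on these results.
(i)~The error of the linear optimal transport FPF is analyzed in~\cite{tm19}.
Nonlinear control laws, including those of gradient form, appear in~\cite{cx,tm21,prs}.
The survey~\cite[Sec.~5]{survey} asks what is gained by using the optimal law, and mentions the Knothe--Rosenblatt map as an alternative.
(ii)~The curvature of optimal transport goes back to Otto~\cite{otto}.
Abdelgalil and Georgiou~\cite{ag1,ag2} show that compositions of freely chosen optimal maps give every diffeomorphism isotopic to the identity.
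Parallel transport and horizontal lifts along measure-valued diffusions are constructed in~\cite{dfl,martin}.
The issue here is different: the path of distributions is imposed by the observations, and one asks what a typical path does in the long run.
(iii)~Mixing by a random flow is commonly deduced from the motion of two points~\cite{dkk}, and that reduction is used here.
The closest results are the exponential mixing theorems for stochastic Navier--Stokes flows~\cite{bbps,cr}.
In~\cite{cr}, as here, an infinite-dimensional state is driven by finite-dimensional noise.
That proof uses Malliavin calculus and exponential moments of the velocity gradient.
The present proof needs only polynomial moments.
It combines asymptotic coupling~\cite{hms}, the idea of coupling L\'evy areas~\cite{bck}, and filter stability in the Hilbert metric~\cite{az}.
No earlier mixing theorem for the particles of a noise-free filter is known to the author.

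The paper is organized in the following way.
Section~\ref{sec:filter} defines the filter and its simulation variance, and Section~\ref{sec:curv} recalls the curvature.
Section~\ref{sec:main} states the results for the scalar and the vector case.
Section~\ref{sec:example} treats the Fourier example.
The longer proofs are in the Appendix.

\newP{Notation}
$\T^d=(\R/2\pi\mathbb Z)^d$, with distance $|x-x'|$.
$\cP$ is the set of smooth positive probability densities on $\T^d$, with the $C^\infty$ topology.
For $\rho\in\cP$, $\rho(g)=\int g\rho\ud x$ and $\var_\rho(g)=\rho(g^2)-\rho(g)^2$.
Stratonovich integration is denoted by $\circ$.
Constants $c,C>0$ may change from line to line.

\section{Exactness and Simulation Variance}
\label{sec:filter}

\newP{Nonlinear filtering}
The model is
\begin{equation}
\ud X_t=a(X_t)\ud t+\ud B_t,\qquad \ud Z_t=h(X_t)\ud t+\ud W_t,
\label{eq:model}
\end{equation}
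where $X_t\in\T^d$, $Z_t\in\R^m$, $Z_0=0$, and $a,h$ are smooth.
The standard Wiener processes $B,W$ and the initial state $X_0\sim\rho_0\in\cP$ are independent.
The density $\rho_t$ of $X_t$ given $\cZ_t=\sigma(Z_s:s\le t)$ solves
\[
\ud\rho_t=V_0(\rho_t)\ud t+\sum_{j=1}^mV_j(\rho_t)\circ\ud Z^j_t,
\]
where, with $\mathcal L^*\rho=\frac12\Delta\rho-\dv(a\rho)$,
\[
V_0(\rho)=\mathcal L^*\rho-\tfrac12\big(|h|^2-\rho(|h|^2)\big)\rho,\qquad V_j(\rho)=\big(h_j-\rho(h_j)\big)\rho .
\]
The law of $\rho_t$ converges to a law $\mu$ on $\cP$ that does not depend on the prior (Lemma~\ref{lem:forget}).

\newP{Optimal transport FPF}
For $\eta$ with zero integral, let $\Gamma_\rho\eta=\nabla\phi$, where $-\dv(\rho\nabla\phi)=\eta$.
Put $K_j(\rho)=\Gamma_\rho V_j(\rho)=\nabla\phi_j$ for $0\le j\le m$.
The optimal transport sde is
\begin{equation}
\ud S_t=K_0(\rho_t)(S_t)\ud t+\sum_{j=1}^mK_j(\rho_t)(S_t)\circ\ud Z^j_t ,
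\label{eq:sde}
\end{equation}
where the Stratonovich rule applies to both $\rho_t$ and $S_t$.
Its flow is denoted by $\Phi_t$.
The fields $K_1,\dots,K_m$ are the usual FPF gains; cf.~\cite{tm21,prs}.
As in~\cite{tm16}, the signal noise is also replaced by a transport term.

The following supporting result identifies \eqref{eq:sde} with the procedure of~\cite{tm16}.
It is proved in Appendix~\ref{app:path}.

\begin{proposition}
\label{prop:step}
Almost surely, $\Phi_t$ is a homeomorphism that pushes $\rho_0$ forward to $\rho_t$.
Let $t_k=kT/n$, and let $\mathsf T_k$ be the optimal map from $\rho_{t_k}$ to $\rho_{t_{k+1}}$ for the squared distance~\cite{mccann}.
Then, in probability as $n\to\infty$,
\[
\max_{k\le n}\int|\mathsf T_{k-1}\circ\dots\circ\mathsf T_0(x)-\Phi_{t_k}(x)|^2\rho_0(x)\ud x\to0 .
\]
\end{proposition}

\newP{Simulation variance}
An \emph{ensemble} is a random vector $(S_0^1,\dots,S_0^N)$ independent of $(X,Z)$.
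The particles are $S^i_t=\Phi_t(S^i_0)$, and their mean-square error is
\[
\err_t^N(g)=\E\Big|\frac1N\sum_{i=1}^Ng(S^i_t)-\rho_t(g)\Big|^2 .
\]
For an independent sample from $\rho_0$, this equals $\E\var_{\rho_t}(g)/N$.
Its limit is the \emph{Monte-Carlo value} $\sigma^2(g)/N$, where
\[
\sigma^2(g)=\int\var_\rho(g)\,\mu(\mathrm d\rho)
\]
is positive for every nonconstant continuous $g$.
A \emph{stratified} ensemble is obtained by dividing $\T^d$ into $N$ cells of prior mass $1/N$ and drawing, independently, one particle from the prior conditioned on each cell.
The estimate is then unbiased given $\cZ_t$, so that $\err_t^N$ is the simulation variance:
\begin{equation}
\err_t^N(g)=\frac1{N^2}\sum_{i=1}^N\E\var\big(g(S_t^i)\,|\,\cZ_t\big).
\label{eq:strat}
\end{equation}

\begin{remark}
For the linear Gaussian filter of~\cite{tm16}, $S_t-\hat X_t=F_t(S_0-\hat X_0)$ with $F_t\Sigma_0F_t^T=\Sigma_t$.
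The standardized ensemble $\Sigma_t^{-1/2}(S_t^i-\hat X_t)$ is therefore a rigid rotation of the initial one, and its arrangement is never lost.
\end{remark}

\section{Background on Curvature}
\label{sec:curv}

\newP{Curvature fields}
Let $\cV_j$ denote differentiation of a function of $(\rho,x)$ in the direction $(V_j(\rho),K_j(\rho)(x))$.
For $1\le i<j\le m$, define
\[
R_{ij}=\cV_iK_j-\cV_jK_i .
\]
A derivative of $K_j$ with respect to $\rho$ is a gradient.
Thus $R_{ij}$ differs from the Lie bracket $[K_i,K_j]$ by a gradient.
The flows of $V_1,\dots,V_m$ are exponential tilts, and they commute.
Differentiate $V_j+\dv(\rho K_j)=0$ along $V_i$, antisymmetrize, and use
\[
\dv(\rho[K_i,K_j])=\dv\big(\dv(\rho K_j)K_i-\dv(\rho K_i)K_j\big).
\]
The result is $\dv(\rho R_{ij})=0$.
This gives the curvature formula of Otto's calculus~\cite{otto},
\begin{equation}
R_{ij}(\rho)=\Pi_\rho[K_i,K_j]=-2\,\Pi_\rho\big(\nabla^2\phi_i\,\nabla\phi_j\big),
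\label{eq:curv}
\end{equation}
where $\Pi_\rho w=w+\Gamma_\rho\dv(\rho w)$ is the orthogonal projection in $L^2(\rho)$ that annihilates gradients.

\newP{The curvature condition}
Let $\rho_*\in\cP$ be the principal eigenfunction of $\mathcal L^*-\frac12|h|^2$.
It is the unique solution in $\cP$ of $V_0(\rho_*)=0$.
A vector field $w$ on $\T^d$ acts on pairs $x=(x^1,x^2)\in\T^{2d}$ by $w(x)=(w(x^1),w(x^2))$.
\emph{Condition (C)} consists of two requirements.
\begin{enumerate}
\item[(C1)] The vectors $R_{ij}(\rho_*)(x_*)$ span $\R^{2d}$ at some pair $x_*\in\T^{2d}$.
\item[(C2)] The system $\dot x=\sum_{i<j}\alpha^{ij}(t)R_{ij}(\rho_*)(x)$ on $\T^{2d}$, with piecewise constant controls, has an orbit $\cO$ of full Lebesgue measure.
\end{enumerate}
Both involve only the single density $\rho_*$.

\section{Long-Time Behavior of the Ensemble}
\label{sec:main}

\subsection{Scalar Case}

\begin{proposition}
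\label{prop:scalar}
Let $d=1$, and let the ensemble be stratified with arcs as cells.
Then $\err_t^N(g)\le\|g'\|_{L^1}^2/(4N^2)$ for all $g\in C^1$ and $t\ge0$.
\end{proposition}

\begin{proof}
The images of the cells under $\Phi_t$ are arcs that partition the circle.
The $i$-th variance in \eqref{eq:strat} is at most a quarter of the squared oscillation of $g$ on the $i$-th arc.
These oscillations sum to at most $\|g'\|_{L^1}$.
\end{proof}

\subsection{Vector Case}

The main result is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
{\bf (Loss of the ensemble)}
Consider the model \eqref{eq:model} with $d\ge2$ and the filter \eqref{eq:sde}.
Assume (C).
For every prior $\rho_0\in\cP$ and every $N\ge2$, the following hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] For Lebesgue-almost every $(x^1,x^2)$, the law of $(\rho_t,\Phi_t(x^1),\Phi_t(x^2))$ converges weakly to
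\[
\nu=\mu(\mathrm d\rho)\,\rho(x^1)\rho(x^2)\ud x^1\ud x^2 .
\]
\item[(ii)] Suppose that each pair $(S_0^i,S_0^j)$, $i\ne j$, has a density, or that the ensemble is deterministic and lies outside a certain Lebesgue-null set. Then, for every continuous $g$,
\[
\err_t^N(g)\to\frac{\sigma^2(g)}{N}.
\]
\item[(iii)] Suppose that the ensemble has a joint density. Then, for every continuous $G$ on $\T^{Nd}$,
\[
\E\big[G(S_t^1,\dots,S_t^N)\,|\,\cZ_t\big]-\rho_t^{\otimes N}(G)\to0\quad\text{in }L^2 .
\]
\end{enumerate}
\end{theorem}

The next statement is proved in Appendix~\ref{app:generic}.

\begin{proposition}
\label{prop:generic}
Let $d\ge2$ and $m\ge2d+2$.
Then (C) holds for a residual set of models $(a,h)\in C^\infty(\T^d;\R^d\times\R^m)$.
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{thm:main} compares two nearby copies of the filter.
Under the same observations their posteriors merge, but their particles may separate exponentially fast.
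From time to time, the copies are therefore given two short observation paths with equal increments and slightly different areas.
This brings the particles back together and hardly affects the posteriors.
\end{remark}

\subsection{Comparison with Knothe--Rosenblatt Maps}

Let $\Psi_\rho:[0,1]^d\to[0,2\pi]^d$ be the increasing triangular map that sends the uniform law to $\rho$.
The Knothe--Rosenblatt map from $\rho$ to $\rho'$ is $\Psi_{\rho'}\circ\Psi_\rho^{-1}$.
With these maps the time stepping procedure telescopes, and it yields the exact filter
\begin{equation}
S_t=\Psi_{\rho_t}\big(\Psi_{\rho_0}^{-1}(S_0)\big).
\label{eq:kr}
\end{equation}
This filter retains the classical rate of stratified sampling~\cite{haber}.

\begin{proposition}
\label{prop:kr}
Let $N=n^d$, and stratify with the images under $\Psi_{\rho_0}$ of the grid cubes of side $1/n$.
For the filter \eqref{eq:kr} and every Lipschitz $g$,
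\[
\sup_{t\ge0}\err_t^N(g)\le C(a,h,\rho_0)\operatorname{Lip}(g)^2N^{-1-2/d}.
\]
\end{proposition}

\begin{proof}
The components of $\Psi_\rho^{-1}$ are conditional distribution functions.
Its Jacobian is triangular, with entries at most $C\|\rho\|_{C^1}/\min\rho$ and diagonal entries at least $\min\rho/(2\pi\max\rho)$.
By Lemma~\ref{lem:mom}, $\sup_t\E\operatorname{Lip}(\Psi_{\rho_t})^2<\infty$.
Each variance in \eqref{eq:strat} is at most $d\,n^{-2}\operatorname{Lip}(g)^2\operatorname{Lip}(\Psi_{\rho_t})^2$.
\end{proof}

\begin{remark}
Assume (C), let $g$ be nonconstant and Lipschitz, and start both filters from this ensemble.
In the long run, the variance of the optimal transport filter is larger by a factor of at least $cN^{2/d}$.
\end{remark}

\section{Example}
\label{sec:example}

\newP{Problem statement}
Let $d\ge2$ and $a=0$.
For a finite nonempty set $I\subset\mathbb Z^d\setminus\{0\}$ and any amplitudes $c_k>0$, take
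\[
h(x)=\big(c_k\cos(k\cdot x),\;c_k\sin(k\cdot x)\big)_{k\in I}.
\]
Say that \emph{a scalar problem splits off} if there is $p\in\mathbb Z^d\setminus\{0\}$ such that each $k\in I$ is parallel or orthogonal to $p$.

\begin{proposition}
\label{prop:fourier}
If no scalar problem splits off, then (C) holds.
If one does, then for the uniform prior and each $N$ there is a stratified ensemble with $\sup_t\err_t^N(\cos(p\cdot x))\le4/N^2$.
In that case both (C) and the conclusion of Theorem~\ref{thm:main} fail.
\end{proposition}

\begin{proof}
Suppose first that nothing splits off.
Call $k,l\in I$ \emph{oblique} if they are neither parallel nor orthogonal.
Each $k\in I$ belongs to an oblique pair, since otherwise $p=k$ would do.
Also $I$ spans $\R^d$, since otherwise an integer vector $p\perp I$ would do.
So the planes of the oblique pairs together span $\R^d$.

Because $|h|$ is constant, $\rho_*$ is uniform.
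The potential of the sensor $e^{\mathrm ik\cdot x}$ is $e^{\mathrm ik\cdot x}/|k|^2$.
For an oblique pair, the complex bilinear extension of \eqref{eq:curv} equals
\[
\frac{2\mathrm i\,(k\cdot l)}{|k|^2|l|^2}\Big(k-\frac{k\cdot n}{|n|^2}\,n\Big)e^{\mathrm in\cdot x},\qquad n=k+l,
\]
and the same holds with $-l$ in place of $l$.
Hence, for $n=k\pm l$, the real span of the $R_{ij}(\rho_*)$ contains $w_n\cos(n\cdot x)$ and $w_n\sin(n\cdot x)$.
Here $w_n\neq0$ lies in the plane of $k,l$ and is orthogonal to $n$.
The vectors $w_{k+l},w_{k-l}$ span that plane.

Off the wall $\{n\cdot(x^1-x^2)\in\pi\mathbb Z\}$, the two fields of frequency $n$ span $(w_n,0)$ and $(0,w_n)$.
Off all of the finitely many walls the rank is therefore $2d$.
This proves (C1), and it shows that each chamber lies in one orbit.
Now take a point on the wall of $k\pm l$ that is on no nonparallel wall.
The vector $(w_{k\mp l},0)$ is available there, and it is transversal to the wall.
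So the two adjacent chambers lie in the same orbit.
Intersections of nonparallel walls have codimension two and do not disconnect $\T^{2d}$.
This proves (C2).

Now suppose that $p$ exists.
Each sensor is either a function of $p\cdot x$ or constant along $p$, and functions of these two types have orthogonal gradients.
For the uniform prior, the Zakai equation therefore has a product solution, and $\rho_t(x)=f_t(p\cdot x)b_t(x)$ with $p\cdot\nabla b_t=0$.
The Poisson equations separate in the same way, so each $p\cdot K_j(\rho_t)$ is a function of $p\cdot x$.
Thus $p\cdot S_t$ moves by a flow of circle homeomorphisms.
Take as cells the preimages of $N$ equal arcs under $x\mapsto p\cdot x$, and repeat the proof of Proposition~\ref{prop:scalar}.
The resulting bound contradicts Theorem~\ref{thm:main}(ii) for large $N$.
\end{proof}

\begin{remark}
On $\T^2$, noisy readings of the two angles $x_1$ and $x_2$ allow a stratification to persist.
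Noisy readings of $x_1$ and $x_1+x_2$ destroy every stratification, however weak the readings are.
\end{remark}

\section{Conclusion}

Under condition (C), the mean-field optimal transport FPF on the torus eventually has the error of independent sampling, although it injects no noise.
Theorem~\ref{thm:main} gives no rate, and it leaves out a null set of deterministic ensembles.
It also does not treat interacting systems in which the control law is estimated from the particles.
These three extensions are left open.

\appendix
\section*{Appendix}

Throughout, $y_t=(\rho_t,x_t)\in\cP\times\T^{2d}$ is the Markov process formed by the posterior and two particles, and $P_t$ is its semigroup.
The law of $Z$ under the prior $\rho$ is $Q_\rho$.
Under $Q_\rho$, $Z$ is a Wiener process plus the bounded drift $\int\rho_s(h)\ud s$.

\section{Pathwise Solution and Proof of Prop.~\ref{prop:step}}
\label{app:path}

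Put $\varrho(z,v)=e^{h\cdot z}v/\int e^{h\cdot z}v\ud x$.
Clark's robust form~\cite{clark} is $\rho_t=\varrho(Z_t,v_t)$, where
\begin{equation}
\partial_tv=e^{-h\cdot Z_t}\mathcal L^*(e^{h\cdot Z_t}v)-\tfrac12|h|^2v,\qquad v_0=\rho_0 .
\label{eq:robust}
\end{equation}
By linear parabolic theory, $v>0$, and $(\rho_0,Z)\mapsto v$ is continuous from $\cP\times C([0,T];\R^m)$ to $C^1([0,T];H^k)$ for every $k$.
Equation \eqref{eq:sde} becomes
\begin{equation}
\ud S=\Gamma_\varrho\big(\partial_z\varrho\circ\ud Z+\partial_v\varrho\ud v\big)(S).
\label{eq:rde}
\end{equation}
For large $k$ its coefficient is $C^4$ in $(z,v,x)$, with bounded derivatives near the compact range of $(Z,v)$.
It is read as a rough differential equation driven by $(Z,v)$.
The iterated integrals that involve $v$ are ordinary integrals.
(Rough paths are used for ensemble Kalman filters in~\cite{cnnr}.)

Fix $\kappa\in(\frac13,\frac12)$.
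The following standard facts are used~\cite{fh,lqz}.
An equation with $C^4_b$ coefficients generates a flow of homeomorphisms.
Its solution is Lipschitz in the initial point and in the $\kappa$-H\"older geometric rough path, uniformly over bounded sets of paths, and it agrees with the Stratonovich solution.
The piecewise linear interpolations of a Wiener process converge in probability to its Stratonovich lift.
The support of that lift is the closure of the smooth paths.
This closure contains the paths with zero increments and piecewise linear area.
The last three facts also hold under $Q_\rho$, which is equivalent to Wiener measure on $[0,T]$.

A path with zero increments and area $\int\alpha\ud t$ drives a solution along the brackets of the vector fields.
Consequently:

\begin{lemma}
\label{lem:supp}
The state $y_t$ is pathwise continuous in $y_0$, so $P_t$ is Feller.
For piecewise constant $\alpha$, the solution at time $t$ of
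\begin{equation}
\dot\rho=V_0(\rho),\qquad \dot x=K_0(\rho)(x)+\sum_{i<j}\alpha^{ij}R_{ij}(\rho)(x)
\label{eq:control}
\end{equation}
started at $y$ belongs to the support of $P_t(y,\cdot)$.
\end{lemma}

\begin{proof}[Proof of Prop.~\ref{prop:step}]
Let $Z^n$ interpolate $Z$ linearly at the times $t_k$.
Let $\Phi^n$ be the flow of \eqref{eq:rde} driven by $(Z^n,v)$, with $v$ unchanged.
Its velocity is $\Gamma_{\rho^n_t}\partial_t\rho_t^n$, where $\rho^n_t=\varrho(Z_t^n,v_t)$, so it transports $\rho^n_t$.
Since $\Phi^n\to\Phi$ uniformly in probability, $\Phi_t$ pushes $\rho_0$ to $\rho_t$.

Write $\epsilon=T/n$.
The constants in $O(\cdot)$ below are uniform in $k$ and bounded in probability as $n\to\infty$.
Rescale the $k$-th step to $s\in[0,1]$.
Its velocity is a gradient $w_s=w+O(\epsilon^{2\kappa})$ in $C^2$, where $w=\sum_jK_j(\rho_{t_k})(Z^j_{t_{k+1}}-Z^j_{t_k})=O(\epsilon^\kappa)$.
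The map of this step is therefore
\[
F_k=\mathrm{id}+\int_0^1w_s\ud s+\tfrac14\nabla|w|^2+O(\epsilon^{3\kappa})=\nabla u+O(\epsilon^{3\kappa}),
\]
where $u-\frac12|x|^2$ is periodic and $\nabla^2u=I+O(\epsilon^\kappa)$.
The map $F_k$ sends $\rho_{t_k}$ to $\rho_{t_{k+1}}$.

The next step is a known stability argument; cf.~\cite{gigli}.
With $u^*$ the Legendre transform, $\Theta(x,z)=u(x)+u^*(z)-x\cdot z$ is comparable to $|z-\nabla u(x)|^2$.
Moreover, $\frac12|x-z|^2-\Theta(x,z)$ is the sum of a periodic function of $x$ and a periodic function of $z$.
Lift $\mathsf T_k$ to $\R^d$ with shortest displacements.
Its optimality gives
\[
\int\Theta(x,\mathsf T_kx)\rho_{t_k}\ud x\le\int\Theta(x,F_kx)\rho_{t_k}\ud x=O(\epsilon^{6\kappa}).
\]
So $\|\mathsf T_k-F_k\|_{L^2(\rho_{t_k})}=O(\epsilon^{3\kappa})$.
Replace $F_0,F_1,\dots$ successively by $\mathsf T_0,\mathsf T_1,\dots$.
The compositions $F_{k-1}\circ\dots\circ F_j$ have Lipschitz constants $O(1)$.
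The total error in $L^2(\rho_0)$ is thus $O(n\epsilon^{3\kappa})$, which tends to zero.
\end{proof}

\section{Estimates for the Filter}

For integers $k>d/2+1$, put
\[
[\rho]_k=1+\|\rho\|_{H^k}+\|1/\rho\|_\infty,\qquad
\theta(\rho,\rho')=\max\log\frac{\rho}{\rho'}-\min\log\frac{\rho}{\rho'} .
\]
The second quantity is the Hilbert metric.
Since $\rho'\ge e^{-\theta}\rho$ and $Q_\rho$ is linear in $\rho$,
\begin{equation}
Q_{\rho'}\ge e^{-\theta}Q_\rho,\qquad \|Q_\rho-Q_{\rho'}\|_{TV}\le\theta,\qquad\|\rho-\rho'\|_{L^1}\le2\theta .
\label{eq:tv}
\end{equation}

Call $F(\rho)$ \emph{tame} if it is built from $\rho$, $1/\rho$ and fixed smooth functions by finitely many sums, products, derivatives, integrals over $\T^d$, and applications of $\Gamma_\rho$.
The derivative of $\rho\mapsto\Gamma_\rho\eta$ in the direction $\zeta$ is $\Gamma_\rho\dv(\zeta\Gamma_\rho\eta)$.
Hence the operators $\cV_j$ preserve tameness.
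For tame $F$ and each $r$, there are $k,C$ such that
\begin{equation}
\|F(\rho)\|_{C^r}\le C[\rho]_k^C,\qquad
\|F(\rho)-F(\rho')\|_{C^r}\le CM^C\theta(\rho,\rho')^{0.99},\qquad M:=[\rho]_k+[\rho']_k .
\label{eq:tame}
\end{equation}
The first bound follows from the energy estimates for the Poisson equation.
For the second, differentiate along the segment from $\rho$ to $\rho'$ to get the bound $CM^C\|\rho-\rho'\|_{H^l}$ for some $l$.
Then interpolate $H^l$ between $L^2$ and $H^{100l}$, and use $|\rho-\rho'|\le\theta\max(\rho,\rho')$.
Only finitely many $F$ and $r$ occur below, so one large $k$ is fixed in the definition of $M$.

\begin{lemma}
\label{lem:mom}
For all $k,p$ there is $C$ such that, for every prior, $\E[\rho_t]_k^p\le C[\rho_0]_k^C$ for $t\ge0$ and $\E[\rho_t]_k^p\le C$ for $t\ge1$.
\end{lemma}

\begin{proof}
In It\^o form, $\ud\rho=\mathcal L^*\rho\ud t+\sum_jV_j(\rho)\ud I^j$, where the innovation $I$ is a Wiener process.
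For $j\ge1$, $\|V_j(\rho)\|_{H^k}\le C\|\rho\|_{H^k}$.
So $Y=\|\rho_t\|_{H^k}^2$ has drift at most $-c\|\rho_t\|_{H^{k+1}}^2+CY$, and the rate of its quadratic variation is at most $CY^2$.
Probability densities are bounded in $H^{-d}$, so interpolation gives $\|\rho_t\|^2_{H^{k+1}}\ge cY^{1+b}$ for some $b>0$.
By It\^o's formula and Jensen's inequality, for $p\ge1$,
\[
\frac{\mathrm d}{\mathrm dt}\E Y^p\le C-c\,(\E Y^p)^{1+b/p}.
\]
This proves both bounds for the $H^k$ norm.

For $1/\rho_t$ it suffices, by the Markov property, to consider $t\le1$.
Let $\tilde X$ be an independent copy of the signal, with density $p_t$.
Then $p_t\ge c\min\rho_0$ and $p_1\ge c$.
The Kallianpur--Striebel formula and Jensen's inequality give
\[
\rho_t(x)\ge p_t(x)\exp\Big(\int_0^t\big(\E[h(\tilde X_s)|\tilde X_t=x]-\rho_s(h)\big)\cdot\ud Z_s-C\Big).
\]
The integrand is bounded and adapted.
Hence $\E\int\rho_t^{-p}\ud x\le C_p(\min p_t)^{-p}$ for every $p$.
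Finally, $\rho\le2\min\rho$ on a ball of radius $\min\rho/\|\rho\|_{C^1}$, so
$\|1/\rho\|_\infty^{p-d}\le C\|\rho\|_{C^1}^d\int\rho^{-p}\ud x$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next lemma is filter stability in the manner of~\cite{az}.

\begin{lemma}
\label{lem:forget}
Let $\rho_t,\rho'_t$ start from $\rho,\rho'$ and be driven by the same path.
Then $\theta(\rho_t,\rho_t')$ is nonincreasing.
There are $C,\gamma>0$ such that, if the path is zero or has law $Q_\rho$,
\[
\E\,\theta(\rho_t,\rho'_t)\le Ce^{-\gamma t}\theta(\rho,\rho').
\]
For every prior, the law of the posterior converges weakly to one invariant law $\mu$.
\end{lemma}

\begin{proof}
By Birkhoff's theorem~\cite{birkhoff}, a positive linear operator does not increase $\theta$.
If its kernel lies between two positive constants, it contracts $\theta$ by a factor less than one that depends only on these constants.
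Suppose that $\sup_{s\le1}|Z_{n+s}-Z_n|\le1$.
Then \eqref{eq:robust}, restarted at time $n$, has uniformly bounded coefficients, so its kernel at time one has such bounds~\cite{aronson}.
Given the past, this event has probability at least $c$, by Girsanov's theorem.
The exponential bound follows.

Lemma~\ref{lem:mom} gives tightness in $\cP$, so an invariant law $\mu$ exists.
Let $\tilde\rho_t$ be the filter restarted from the uniform density at time $t/2$.
Then $\E\theta(\rho_t,\tilde\rho_t)\to0$.
The law of $\tilde\rho_t$ depends on the prior only through the law of $X_{t/2}$, which converges in total variation, uniformly in the prior.
So the laws of $\rho_t$ for different priors merge weakly in the $L^1$ topology, and they converge to $\mu$.
Tightness gives convergence in $\cP$.
\end{proof}

By Proposition~\ref{prop:step}, $\nu$ is invariant for $P_t$.
For the same reason,
\begin{equation}
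\text{if }x_0\sim\rho_0\otimes\rho_0,\text{ then the law of }y_t\text{ converges weakly to }\nu.
\label{eq:iid}
\end{equation}

\begin{lemma}
\label{lem:sync}
There is a function $\ell(\rho)=C[\rho]_k^C$ with the following property.
Let $y_t,y_t'$ start from $(\rho,x),(\rho',x')$ with $\theta=\theta(\rho,\rho')\le1$, and let both be driven by $Z\sim Q_\rho$.
Put $J_t=\int_0^t\ell(\rho_s)\ud s$.
Then
\[
\PP\Big(\sup_{t\le T}e^{-J_t}|x_t-x_t'|\ge r\Big)\le r^{-2}\big(|x-x'|^2+CTM^C\theta^{1.98}\big).
\]
\end{lemma}

\begin{proof}
Lift $x_t-x_t'$ to $\xi_t\in\R^{2d}$, with $|\xi_0|=|x-x'|$.
The It\^o coefficients of \eqref{eq:sde} are tame.
By \eqref{eq:tame} and Lemma~\ref{lem:forget}, their values in the two copies differ by at most $C[\rho_t]_k^C|\xi_t|+\varepsilon_t$, where
$\varepsilon_t=C([\rho_t]_k+[\rho_t']_k)^C\theta^{0.99}$.
For a suitable $\ell$, It\^o's formula shows that $e^{-2J_t}|\xi_t|^2-C\int_0^t\varepsilon_s^2\ud s$ is a local supermartingale.
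Lemma~\ref{lem:mom} and $Q_\rho\le eQ_{\rho'}$ give $\E\varepsilon_s^2\le CM^C\theta^{1.98}$.
Optional stopping completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By (C1), the point $(\rho_*,x_*)$ has an open neighborhood $\cG$ on which $\alpha\mapsto\sum_{i<j}\alpha^{ij}R_{ij}(\rho)(x)$ has a continuous and uniformly bounded right inverse.
Inside $\cG$, a discrepancy between the particles can be corrected through the area.

\begin{lemma}
\label{lem:correct}
Let $y=(\rho,x)\in\cG$ and $y'=(\rho',x')$ satisfy $\theta(\rho,\rho')\le\delta\le\frac12$ and $|x-x'|\le\delta^{0.88}$.
Put $\tau=\delta^{3/4}$.
There is a coupling $(Z,Z')$ of $Q_\rho$ and $Q_{\rho'}$ on $[0,\tau]$, measurable in $(y,y')$, such that
\[
\theta(\rho_\tau,\rho'_\tau)\le2\delta\quad\text{and}\quad|x_\tau-x_\tau'|\le\delta
\]
with probability at least $1-CM^C\delta^{0.1}$.
\end{lemma}

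\begin{proof}
Let $A^{ij}=\frac12\int_0^\tau(Z^i\ud Z^j-Z^j\ud Z^i)$ for $i<j$.
Choose $\alpha$ with
\begin{equation}
\sum_{i<j}\alpha^{ij}R_{ij}(\rho)(x)=x-x',\qquad|\alpha|\le C\delta^{0.88}.
\label{eq:alpha}
\end{equation}
Under Wiener measure, the density of $(Z_\tau/\sqrt\tau,A/\tau)$ is the heat kernel at time one of the free step-two nilpotent group.
This is a Schwartz function~\cite[Ch.~1]{fs}.
Translating it by $(0,\alpha/\tau)$ changes it by at most $C|\alpha|/\tau$ in total variation.
By Pinsker's inequality, $Q_\rho$ and $Q_{\rho'}$ on $[0,\tau]$ are within $C\sqrt\tau$ of Wiener measure.
Couple $(Z_\tau,A+\alpha)$ and $(Z'_\tau,A')$ maximally, and then draw the two paths from their conditional laws.
The event
\[
H=\{Z'_\tau=Z_\tau,\ A'=A+\alpha\}
\]
fails with probability at most $C(\sqrt\tau+|\alpha|/\tau)\le C\delta^{0.13}$.

The stochastic Taylor formula for the first copy is
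\[
x_\tau=x+\tau K_0+\sum_jK_jZ_\tau^j+\tfrac12\sum_{i,j}(\cV_iK_j)Z^i_\tau Z^j_\tau+\sum_{i<j}R_{ij}A^{ij}+r_\tau ,
\]
where $1\le i,j\le m$ and the coefficients are evaluated at $y$.
The remainder consists of iterated integrals of order at least $\tau^{3/2}$ with tame integrands.
By Lemma~\ref{lem:mom}, $\E|r_\tau|\le CM^C\tau^{3/2}$.
The same formula holds for the second copy.
By \eqref{eq:tame}, the coefficients at $y$ and $y'$ differ by at most $CM^C\delta^{0.88}$.
On $H$, the shift \eqref{eq:alpha} cancels the initial difference.
Therefore
\[
\E\big[|x_\tau-x'_\tau|;H\big]\le CM^C\big(\delta^{0.88}\sqrt\tau+\tau^{3/2}\big)\le CM^C\delta^{9/8}.
\]

For the posterior, put $q(\rho)=\mathcal L^*\rho/\rho-\frac12|h|^2$.
Up to a term that is constant in space,
\[
\log\rho_\tau=\log\rho+h\cdot Z_\tau+\int_0^\tau q(\rho_s)\ud s .
\]
No area appears in this identity.
Since $q$ is tame, It\^o's formula in a Sobolev space gives $\E\|q(\rho_s)-q(\rho)\|_\infty\le CM^C\sqrt s$, and likewise for the second copy.
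Hence
\[
\E\big[(\theta(\rho_\tau,\rho_\tau')-\delta)_+;H\big]\le CM^C\big(\tau\delta^{0.99}+\tau^{3/2}\big)\le CM^C\delta^{9/8}.
\]
Apply Markov's inequality to both estimates at level $\delta$.
\end{proof}

\begin{lemma}
\label{lem:access}
Let $U$ be an open set that has $\nu(U)>0$ or contains a point of the form $(\rho_*,x)$.
For $\nu$-almost every $y$, $P_t(y,U)>0$ for all large $t$.
\end{lemma}

\begin{proof}
The sets $U_s=\{y:P_s(y,U)>0\}$ are open, by the Feller property.
Some $U_s$ contains a point $(\rho_*,x)$.
In the first case this follows from \eqref{eq:iid} with $\rho_0=\rho_*$, and in the second case $s=0$ works.
Since $\cO$ is dense, one may take $x\in\cO$.
Both $V_0$ and $K_0$ vanish at $\rho_*$.
So Lemma~\ref{lem:supp} and (C2) give $\{\rho_*\}\times\cO\subset U_{s+1}$.

Now solve \eqref{eq:control} with $\alpha=0$ from $y=(\rho,x)$.
By Lemma~\ref{lem:forget}, $\theta(\rho_t,\rho_*)$ decays exponentially.
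By parabolic smoothing, $[\rho_t]_k$ stays bounded.
Then \eqref{eq:tame} shows that $\|K_0(\rho_t)\|_{C^1}$ decays exponentially, so the flow of the particles converges to a bi-Lipschitz homeomorphism.
For almost every $x$, the trajectory thus converges to a point of $\{\rho_*\}\times\cO$.
It lies in $U_{s+1}$ for all large $t$, and Lemma~\ref{lem:supp} gives $P_{t+s+1}(y,U)>0$.
\end{proof}

Let $\|\cdot\|_{BL}$ be the norm on signed measures dual to the functions that are bounded by one and $1$-Lipschitz for the metric $\|\rho-\rho'\|_{L^1}+|x-x'|$.
Put
\[
D(y,y')=\limsup_{t\to\infty}\|P_t(y,\cdot)-P_t(y',\cdot)\|_{BL}.
\]

\begin{lemma}
\label{lem:equi}
For $\nu$-almost every $y$, $D(y,y')\to0$ as $y'\to y$ in $\cP\times\T^{2d}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of $y$.}
By Lemma~\ref{lem:mom}, $\ell$ is $\mu$-integrable.
By the ergodic theorem, for $\nu$-almost every starting point $y$, two limits exist almost surely: the finite limit of $J_t/t$, and the frequency of integers $n$ with $y_n\in\cG$.
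For a stationary Markov chain, that frequency is a function $\varphi(y)$ of the starting point.
On the invariant event $\{\varphi=0\}$, the chain almost surely never visits $\cG$.
Lemma~\ref{lem:access} therefore gives $\varphi>0$ almost everywhere.
Fix such a $y$, and fix $\eta>0$.
Choose $\Lambda\ge1$ such that $\lim J_t/t<\Lambda$ with probability at least $1-\eta$.

\emph{Step 2: The coupling.}
Put $c_0=1/(400\Lambda)$ and $\beta=\min(\gamma c_0/2,\,0.01)$.
For a small $\delta_0>0$, define
\[
\delta_{j+1}=\delta_j^{1+\beta},\qquad T_j=\lceil c_0\log(1/\delta_j)\rceil,\qquad\tau_j=\delta_j^{3/4},\qquad t_0=1,\qquad t_{j+1}=t_j+2T_j .
\]
If $\delta_0$ is small enough, then for all $j$,
\begin{equation}
e^{3\Lambda T_j}\le\delta_j^{-0.01},\qquad t_j\le(1+4/\beta)T_j .
\label{eq:scales}
\end{equation}
The constants below do not depend on $j$, $\delta_0$ or $y'$.

Two copies, started at $y$ and $y'$, are advanced one unit interval at a time.
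Given the joint past at time $n$, their observation increments are drawn from the maximal coupling of $Q_{\rho_n}$ and $Q_{\rho'_n}$.
By \eqref{eq:tv}, the increments differ with probability at most $\theta(\rho_n,\rho'_n)$.

There is one exception in each stage $[t_j,t_{j+1}]$.
Let $n_j$ be the first integer $n\in[t_j,t_j+T_j)$ with $y_n\in\cG$.
If $n_j$ exists and the hypotheses of Lemma~\ref{lem:correct} hold at that time with $\delta=\delta_j$, the coupling of that lemma is used on the window $[n_j,n_j+\tau_j]$.
The maximal coupling is then used on the rest of that unit interval.

All conditional marginals are correct.
So each copy is a Markov process with semigroup $P_t$, and Lemma~\ref{lem:mom} applies to each.

\emph{Step 3: One stage.}
Define the events
\begin{align*}
I_j&=\{\theta(\rho_{t_j},\rho'_{t_j})\le\delta_j,\ |x_{t_j}-x'_{t_j}|\le\delta_j^{0.9}\},\\
G_j&=\{n_j\text{ exists},\ J_{t_{j+1}}-J_{t_j}\le3\Lambda T_j\}.
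\end{align*}
Let $F_j$ be the event that $I_{j+1}$ holds and that, throughout the stage outside the window, $\theta(\rho_t,\rho'_t)\le2\delta_j$ and $|x_t-x_t'|\le\delta_j^{0.88}$.
The claim is
\begin{equation}
\PP\big((I_j\cap G_j)\setminus F_j\big)\le C\delta_j^\beta .
\label{eq:stage}
\end{equation}
Write $\delta,T,\tau$ for $\delta_j,T_j,\tau_j$.
At each of the times $t_j$, $n_j$ and $n_j+\tau$, one has $\E M^C\le CT$.
This follows from Lemma~\ref{lem:mom} by summing over the possible values of $n_j$.

Before the window, compare the first copy with the auxiliary solution that starts from $y'_{t_j}$ and is driven by the observations of the first copy.
The second copy equals this solution until a maximal coupling fails.
On $I_j$, the Hilbert distance stays at most $\delta$ until then, so a failure has probability at most $T\delta$.
Apply Lemma~\ref{lem:sync}, conditionally on the past at $t_j$, with $r=\delta^{0.89}$.
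Its exceptional event has probability at most
\[
\delta^{-1.78}\big(\delta^{1.8}+CT^2\delta^{1.98}\big)\le C\delta^{0.02}.
\]
Outside these events, $G_j$ and \eqref{eq:scales} give $|x_t-x_t'|\le\delta^{0.88}$ up to time $n_j$.

Lemma~\ref{lem:correct} now applies.
Except with probability $CT\delta^{0.1}$, at time $n_j+\tau$ the Hilbert distance is at most $2\delta$ and the distance between the particles is at most $\delta$.

The rest of the stage has length between $T$ and $2T$.
Restart the auxiliary solution at $n_j+\tau$.
A maximal coupling fails with probability at most $4T\delta$.
Lemma~\ref{lem:sync} with $r=\delta^{0.95}$ has an exceptional event of probability at most
\[
\delta^{-1.9}\big(\delta^2+CT^2\delta^{1.98}\big)\le C\delta^{0.07}.
\]
Outside these events, and on $G_j$, $|x_t-x_t'|\le\delta^{0.94}\le\delta_{j+1}^{0.9}$.
By Lemma~\ref{lem:forget}, the final Hilbert distance to the auxiliary solution has conditional mean at most $Ce^{-\gamma T}\delta\le C\delta^{1+2\beta}$.
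It exceeds $\delta_{j+1}$ with probability at most $C\delta^\beta$.
Adding the exceptional probabilities proves \eqref{eq:stage}.

\emph{Step 4: All stages.}
The events $G_j$ involve only the first copy.
Consider a path with $\lim J_t/t<\Lambda$ and with a positive frequency of visits to $\cG$.
For all large $T$ and all $s\le(1+4/\beta)T$, it satisfies $J_{s+2T}-J_s\le3\Lambda T$ and visits $\cG$ at an integer in $[s,s+T)$.
By \eqref{eq:scales}, $\delta_0$ can be fixed so small that
\[
\PP\Big(\bigcap_jG_j\Big)\ge1-2\eta,\qquad\sum_jC\delta_j^\beta\le\eta .
\]
By \eqref{eq:tv} and pathwise continuity, $\PP(I_0)\ge1-\eta$ for $y'$ near $y$.
Then all $F_j$ hold with probability at least $1-4\eta$.

On that event, the distance between the copies tends to zero outside the windows.
A deterministic time $t$ can lie in the $j$-th window only if $t-\lfloor t\rfloor\le\tau_j$.
In that case, by Lemma~\ref{lem:mom}, each copy moves by at most $C\sqrt{\tau_j}$ in mean between $\lfloor t\rfloor$ and $t$.
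Hence $D(y,y')\le8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run two independent stationary copies $y_s,y'_s$.
By convexity of the norm and Fatou's lemma, $D(y_s,y_s')$ is a bounded submartingale.
By stationarity it is a martingale with constant second moment.
So $D(y_s,y_s')=D(y_0,y_0')$ almost surely, for each integer $s$.

Fix $\eta>0$.
Apply Lemma~\ref{lem:equi} at a point of the support of $\nu$.
With the triangle inequality, it gives an open set $U$ with $\nu(U)>0$ and $D\le\eta$ on $U\times U$.
By Lemma~\ref{lem:access}, from almost every initial pair the two copies are both in $U$ at some integer time with positive probability.
Hence $D\le\eta$ almost everywhere.
Since $\eta$ is arbitrary, $D=0$ almost everywhere for $\nu\otimes\nu$.

Put $D_0(y)=\limsup_t\|P_t(y,\cdot)-\nu\|_{BL}$.
Then $D_0(y)\le\int D(y,y')\nu(\mathrm dy')=0$ for $\nu$-almost every $y$.
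It remains to pass to a given prior.
Since $D_0(y')\le D_0(y)+D(y,y')$, Lemma~\ref{lem:equi} shows that the interior of $\{D_0\le\eta\}$ has full $\nu$-measure.
Also $D_0\le P_sD_0$.
Start from $\rho_0$ with $x_0\sim\rho_0\otimes\rho_0$.
By \eqref{eq:iid} and the portmanteau theorem,
\[
\E D_0(\rho_0,x_0)\le\limsup_{s\to\infty}\E D_0(y_s)\le\eta .
\]
So $D_0(\rho_0,x)=0$ for almost every $x$.
Together with the tightness from Lemma~\ref{lem:mom}, this proves (i).

For (ii), expand the square in $\err_t^N$, and apply (i) and dominated convergence to
\[
f_1=\big(g(x^1)-\rho(g)\big)^2,\qquad f_2=\big(g(x^1)-\rho(g)\big)\big(g(x^2)-\rho(g)\big).
\]
Their $\nu$-integrals are $\sigma^2(g)$ and $0$.

For (iii), let $p$ be a probability density on $\T^d$.
Then
\[
\E\Big(\int g(\Phi_t(x))p(x)\ud x-\rho_t(g)\Big)^2=\int P_tf_2(\rho_0,x)\,p(x^1)p(x^2)\ud x\to0 .
\]
This proves (iii) when both $G$ and the density $\mathbf p$ of the ensemble are products.
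In general, the difference in (iii) equals $\int\big(G\circ\Phi_t^{\otimes N}-\rho_t^{\otimes N}(G)\big)\mathbf p\ud x$.
It is bilinear in $(G,\mathbf p)$ and bounded by $2\|G\|_\infty\|\mathbf p\|_{L^1}$.
Linear combinations of products are dense in both spaces.
\end{proof}

\section{Proof of Prop.~\ref{prop:generic}}
\label{app:generic}

Let $U\subset\T^{2d}$ be the open set where the $R_{ij}(\rho_*)$ span $\R^{2d}$.
If $U$ is connected and has full measure, then (C) holds.
The fields depend continuously on $(a,h)$.
So this property of $U$ is a countable intersection of open conditions: the complement of $U$ has measure less than $1/n$, and each two balls of a countable base are joined by a path in $U$.
It remains to prove density.

Fix $(a,h)$ and hold $\rho=\rho_*(a,h)$ fixed.
Write $h_j=\rho(h_j)-\rho^{-1}\dv(\rho\nabla\phi_j)$, and perturb $h$ by perturbing the potentials.
By Thom's transversality theorem, after a small change of $\phi_1$, the set
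\[
\Sigma=\{x:\nabla^2\phi_1(x)\text{ is a multiple of }I\}
\]
is a closed submanifold of codimension $d(d+1)/2-1\ge2$.
Let $\Omega$ be the set of pairs of distinct points outside $\Sigma$.

At each $(x^1,x^2)\in\Omega$, the linear map
\begin{equation}
\phi\mapsto\Pi_\rho(\nabla^2\phi_1\nabla\phi)(x^1,x^2)\in\R^{2d}
\label{eq:onto}
\end{equation}
is onto.
To see this, note that $\Pi_\rho$ is a pseudodifferential operator of order zero with principal symbol $\pi(\xi)=I-\xi\xi^T/|\xi|^2$.
Take $\phi=\lambda^{-1}\chi(x)\sin(\lambda\xi\cdot(x-x^1))$, where $\chi$ equals one near $x^1$ and has small support that avoids $x^2$.
Letting $\lambda\to\infty$ shows that the range contains $(\pi(\xi)H\xi,0)$, where $H=\nabla^2\phi_1(x^1)$.
Suppose that $b\ne0$ is orthogonal to all the vectors $\pi(\xi)H\xi$.
Then
\[
(b\cdot H\xi)\,|\xi|^2=(b\cdot\xi)(\xi\cdot H\xi)\qquad\text{for all }\xi .
\]
Taking $\xi\perp b$ gives $Hb=sb$ for a scalar $s$.
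The identity then gives $H=sI$, which is excluded.
So the range contains $\R^d\times\{0\}$, and by symmetry it contains $\{0\}\times\R^d$.

By \eqref{eq:curv} and the surjectivity of \eqref{eq:onto}, the $2d\times(m-1)$ matrix $(R_{12},\dots,R_{1m})$ is a surjective linear function of $(\phi_2,\dots,\phi_m)$ at each point of $\Omega$.
Apply parametric transversality on a compact exhaustion of $\Omega$.
After an arbitrarily small change of these potentials, the matrix is transversal on $\Omega$ to each manifold of matrices of rank $r<2d$.
These manifolds have codimension $(2d-r)(m-1-r)\ge m-2d\ge2$.
The set where the fields fail to span is thus contained in finitely many submanifolds of $\T^{2d}$ of codimension at least two.
Its complement is connected and has full measure.

Let $\tilde h$ be the perturbed sensor, and put $f=\frac12(|\tilde h|^2-|h|^2)$.
The drift $\tilde a=a+\Gamma_\rho\big((f-\rho(f))\rho\big)$ is close to $a$, and $V_0(\rho)=0$ for the model $(\tilde a,\tilde h)$.
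Hence $\rho_*(\tilde a,\tilde h)=\rho$, and this model has the required property. \qed

\end{document}
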